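# The Worst-Case Price of an Unmeasured Scheduling Signal in Offline Data-Driven LPV Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much robustness is lost when a controller for a linear parameter-varying (LPV) system is designed from input-state data without the scheduling signal. The scheduling matrix is the only disturbance. It satisfies a known quadratic matrix inequality and multiplies a known $n_z$-dimensional linear function of state and input. During the experiment, it varies arbitrarily in an unknown subspace of dimension $k$. For every experiment with prescribed state-input samples, we compute the exact fraction of the model-based quadratic stabilizability margin that the data are guaranteed to certify. For $k\le n_z$, the best fraction is $1/(1+2\sqrt k)$ at the minimal data length and never exceeds $1/3$. We find its order for every data length, and the exact exponential rate in $k$ of the length needed for a fixed fraction. We also give a min-max model predictive control (MPC) scheme whose semidefinite program attains $1/(1+2\sqrt k)$. For any $T$ samples of full rank, including a single trajectory, this program is necessary for a common quadratic certificate up to a factor $O(\sqrt{\log T})$ in the scheduling bound and $O(k+\log T)$ additional scheduling variables.

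## I. Introduction

LPV models describe nonlinear and time-varying plants through a few scheduling variables [2]. In the informativity approach to data-driven control [3], a controller is accepted when it works for every model that explains the data. Most data-driven LPV methods need a record of the scheduling signal, see, e.g., [4]–[6].

Xie, Berberich, Brändle and Allgöwer [1] removed this requirement. They bound the scheduling matrix by a quadratic matrix inequality (QMI) and obtain a min-max MPC scheme from a semidefinite program (SDP) with one multiplier per sample, as in [7]. Related schemes treat time-varying systems [8] and integral quadratic constraints [9]. The condition in [1] is only shown to be sufficient. It leaves open how much is lost by not measuring the scheduling signal, whether more data repair the loss, and how much of the loss is caused by the SDP.

The closest quantitative results concern errors without low-dimensional structure. Chen, Ghai, Hazan and Megretski [10] stabilize fully actuated plants of dimension $d$ under model errors of order $1/\sqrt d$ by probing along a basis. They remove the dimension factor with exponentially many probes. The same trade-off occurs in misspecified linear regression [11], and exponential data lengths are classical in worst-case identification [12], [13]. The error tolerance of short stabilization experiments is studied in [14].

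We show that, for LPV systems, the loss is governed by the number $k$ of scheduling variables. This holds although neither their values nor the matrices they multiply are known. The setting of [1] is included by letting $k$ be large. Throughout, there is no additive noise, and guarantees refer to a common quadratic Lyapunov function.

1. For every experiment with prescribed state-input samples, we compute the exact worst-case fraction of the model-based margin that the data certify (Theorem 3). Beyond this fraction, the data can be consistent with a plant that no controller robustly stabilizes.
2. We optimize over such experiments (Theorem 4). For $k\le n_z$, the shortest ones give exactly $1/(1+2\sqrt k)$. For $2k\le n_z$, a fixed fraction $r<1/3$ takes
$$n_z\Big(1+\frac{2r^2}{(1+r)(1-3r)}\Big)^{k+o(k)}$$
samples, apart from those in directions that the scheduling does not affect.
3. We give an MPC scheme that attains $1/(1+2\sqrt k)$ (Theorem 1 and Proposition 1). On an example, the scheme of [1] is limited to order $1/\sqrt{n_z}$ for any data length.
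4. We prove a converse for our SDP on every full-rank data set, with the losses stated in the abstract (Theorem 2). The factor $\sqrt{\log T}$ cannot be improved in order.

The receding-horizon argument follows [1], [15]. The converse adapts the Gaussian rounding of [16] and the random projections of [17]. The lower bounds use Gluskin's method for intersections of slabs [18].

Section II states the problem, and Section III describes the consistent systems. Section IV contains the MPC scheme and its converse. Section V determines the achievable margin. Section VI treats an example, and Section VII concludes the paper.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_S^2=x^\top Sx$. Logarithms are natural, and projectors are orthogonal. For $Z\succeq0$, the Ky Fan norm $\|Z\|_{(k)}$ is the sum of the $k$ largest eigenvalues, or the trace if $k$ exceeds the size of $Z$. We write $f\asymp g$ if $f/g$ lies between two positive universal constants.

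## II. Problem Setup

We study the system class of [1],
$$x_{t+1}=\Theta_s\xi_t+\Delta_tz_t,\qquad z_t=E\xi_t,\qquad \xi_t=(x_t,u_t),\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $d=n+m$. The matrix $\Theta_s=[A_s\ B_s]$ is unknown, $E=[C\ D]$ is known, and $\Delta_t$ is never measured.

The solution set of the QMI in [1] has the form $\{\Delta_c+G_1\Delta G_2:\|\Delta\|\le\delta\}$ with $\delta>0$ and invertible $G_1,G_2$. We absorb $\Delta_c$ into $\Theta_s$, $G_2$ into $E$, and $G_1$ into the state coordinates. The bound then reads $\|\Delta_t\|\le\delta$. Restricting $z_t$ to the range of $E$, we may assume that $E$ has full row rank $n_z\ge1$.

The data are $T$ samples $(\xi_i,x_i^+)$ from one or several trajectories, with $x_i^+=\Theta_s\xi_i+\Delta_iz_i$ and $z_i=E\xi_i$. We write $\Xi=[\xi_1\ \cdots\ \xi_T]$.

**Assumption 1.** The offline matrices satisfy $\|\Delta_i\|\le\delta$ and span a space of dimension at most $k$, where $\delta$ and $k\ge1$ are known.

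**Remark 1.** Assumption 1 says that $\Delta_i=\sum_{j=1}^kp_{i,j}\Delta^{(j)}$, with both factors unknown. The values $p_{i,j}$ may jump and may depend on the state and input. Both examples in [1] have one scheduling variable. For $k\ge nn_z$, the dimension condition is void and we recover the setting of [1]. Online, we allow every sequence with $\|\Delta_t\|\le\delta$.

Let $\Sigma(\delta,k)$ be the set of all $\Theta$ that explain the data with some scheduling matrices satisfying Assumption 1. The stage cost is $l(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$. The constraints are $\|u\|_{S_u}\le1$ and $\|x\|_{S_x}\le1$, with $S_u\succ0$ and $S_x\succeq0$.

For $\gamma>0$, $H\succ0$ and $L\in\mathbb R^{m\times n}$, define
$$K=\begin{bmatrix}H\\L\end{bmatrix},\quad \Phi=\begin{bmatrix}Q^{1/2}H\\R^{1/2}L\end{bmatrix},\quad \mathcal L(\Theta)=\begin{bmatrix}H&\Theta K\\K^\top\Theta^\top&H-\Phi^\top\Phi/\gamma\end{bmatrix}.$$
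By a Schur complement, $\mathcal L(\Theta)\succ0$ means that the feedback $u=LH^{-1}x$ achieves
$$\gamma\|\Theta\xi\|^2_{H^{-1}}<\gamma\|x\|^2_{H^{-1}}-l(x,u)\qquad\text{for }x\ne0.\tag{2}$$

We call $(\gamma,H,L)$ a *$(\delta,k)$-certificate* if $\mathcal L(\Theta+\Delta E)\succ0$ for all $\Theta\in\Sigma(\delta,k)$ and $\|\Delta\|\le\delta$. The data are *informative* if such a certificate exists.

The benchmark is the *model-based margin* $\delta_s$. It is the supremum of all $\delta'$ for which some triple satisfies $\mathcal L(\Theta_s+\Delta E)\succ0$ whenever $\|\Delta\|\le\delta'$, and it is zero if there is none. By the bounded real lemma, $\delta_s\ge1/h$ if some linear state feedback stabilizes $x_{t+1}=\Theta_s\xi_t+w_t$ with $\ell_2$-gain at most $h$ from $w$ to $z$.

## III. Data-Driven System Characterization

The dimension condition in Assumption 1 is nonconvex and couples the samples. The next lemma turns it into a family of QMIs. For $\alpha\in\mathbb R^T$ with $\alpha\ge0$, put
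$$X(\alpha)=\sum_i\alpha_i\xi_i\xi_i^\top,\qquad Z(\alpha)=\sum_i\alpha_iz_iz_i^\top.$$

**Lemma 1.**

(a) Let $\Theta\in\Sigma(\delta,k)$ and $w_i=x_i^+-\Theta\xi_i$. For each unit vector $q$, there is a projector $P$ of rank at most $k$ such that $|q^\top w_i|\le\delta\|Pz_i\|$ for all $i$. Consequently,
$$\sum_i\alpha_iw_iw_i^\top\preceq\delta^2\|Z(\alpha)\|_{(k)}I\qquad\text{for all }\alpha\ge0.\tag{3}$$

(b) Conversely, let $e$ be a unit vector, $P$ a projector, and $c_i$ numbers with $|c_i|\le\delta\|Pz_i\|$. Then $c_ie=\Delta_iz_i$ for matrices with $\|\Delta_i\|\le\delta$ that span a space of dimension at most $\operatorname{rank}P$.

*Proof.* For (a), let $P$ project onto the span of the vectors $\Delta_i^\top q$. This span has dimension at most $k$, and $q^\top w_i=q^\top\Delta_iPz_i$. Hence
$$\sum_i\alpha_i(q^\top w_i)^2\le\delta^2\operatorname{tr}(PZ(\alpha))\le\delta^2\|Z(\alpha)\|_{(k)}.$$
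For (b), take $\Delta_i=c_ie(Pz_i)^\top/\|Pz_i\|^2$, or $\Delta_i=0$ if $Pz_i=0$. ∎

**Remark 2.** After rescaling the multipliers, [1, Lemma 2] is (3) with the trace in place of the Ky Fan norm. For $Z(\alpha)=I$ and $k\le n_z$, the two values are $n_z$ and $k$.

## IV. Data-Driven Min-Max MPC

Section IV-A states the scheme and its guarantees. Section IV-B shows how close its SDP is to being necessary.

### A. MPC problem and closed-loop guarantees

We use the representation [19]
$$\|Z\|_{(k)}=\min\{k\nu+\operatorname{tr}Y:\ \nu\ge0,\ Y\succeq0,\ Y+\nu I\succeq Z\}.$$
Given $x_t$, we minimize $\gamma$ over $\gamma,H,L$ and $\alpha\ge0$, $\lambda\ge0$, $\nu\ge0$, $Y\succeq0$, subject to
$$\begin{bmatrix}1&x_t^\top\\x_t&H\end{bmatrix}\succeq0,\quad\begin{bmatrix}H&L^\top\\L&S_u^{-1}\end{bmatrix}\succeq0,\quad S_x^{1/2}HS_x^{1/2}\preceq I,\tag{4a}$$
$$Y+\nu I\succeq Z(\alpha),\qquad\begin{bmatrix}\Psi&\Upsilon&0\\\Upsilon^\top&H&\Phi^\top\\0&\Phi&\gamma I\end{bmatrix}\succ0.\tag{4b}$$
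Here $\sigma=k\nu+\operatorname{tr}Y$, $v_i=(x_i^+,-\xi_i,0)$, and
$$\Psi=\operatorname{diag}\big(H-\delta^2(\sigma+\lambda)I,\ 0_{d\times d},\ \lambda I_{n_z}\big)+\sum_i\alpha_iv_iv_i^\top,\qquad\Upsilon=\begin{bmatrix}0\\K\\EK\end{bmatrix}.$$
For $k\ge n_z$ and $\sigma=\operatorname{tr}Z(\alpha)$, the large matrix in (4b) is a principal submatrix of the one in [1], after rescaling the multipliers. Feasibility in [1] therefore implies feasibility of (4).

The following form of (4b) is used in all proofs of this section. Fix any $\Theta$, let $w_i=x_i^+-\Theta\xi_i$, and let $\mathcal F(q,\eta)$ be the quadratic form of $\mathcal L(\Theta)$. Eliminate the block $\gamma I$ by a Schur complement and evaluate the result at $(q,\Theta^\top q+h,b,\eta)$. The strict inequality in (4b) then says that
$$\begin{aligned}\mathcal Q={}&\mathcal F(q,\eta)-\delta^2(\sigma+\lambda)\|q\|^2+\sum_i\alpha_i(q^\top w_i-h^\top\xi_i)^2\\&+\lambda\|b\|^2+2(h+E^\top b)^\top K\eta\end{aligned}\tag{5}$$
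is positive definite in $(q,h,b,\eta)$.

Since (4b) is strict, the minimum need not be attained. We only require the following.

**Algorithm 1.** At time $0$, choose a feasible point of (4). At time $t\ge1$, choose a feasible point whose value $\gamma_t$ is no larger than that of any feasible multiple of the points used at times $0$ and $t-1$. Apply $u_t=L_tH_t^{-1}x_t$. Once $x_t=0$, apply zero input.

**Theorem 1.** Let Assumption 1 hold. Every feasible point of (4) gives a $(\delta,k)$-certificate. If (4) is feasible at time $0$, then, for every online scheduling signal with $\|\Delta_t\|\le\delta$,

1. problem (4) remains feasible and the constraints hold;
2. the total cost is at most $\gamma_0$;
3. the state converges to zero exponentially.

*Proof.* Let $\Theta\in\Sigma(\delta,k)$ and $\|\Delta\|\le\delta$. Lemma 1 gives
$$\sum_i\alpha_iw_iw_i^\top\preceq\delta^2\sigma I.\tag{6}$$
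Set $h=0$ and $b=\Delta^\top q$ in (5). By (6), $\mathcal Q\le\mathcal F(q,\eta)+2q^\top\Delta EK\eta$. Thus $\mathcal L(\Theta+\Delta E)\succ0$.

By (2) and (4a), $\theta=\|x_{t+1}\|^2_{H_t^{-1}}\le1$. If $x_{t+1}\ne0$, multiplying all variables by $\theta$ gives a feasible point at time $t+1$. Hence
$$\gamma_{t+1}\le\theta\gamma_t\le\gamma_t-l(x_t,u_t).$$
This proves recursive feasibility and the cost bound. The constraints follow from (4a).

We also have $\gamma_t\le\gamma_0\|x_t\|^2_{H_0^{-1}}$. This follows from the rescaled initial point if $\|x_t\|_{H_0^{-1}}\le1$, and from $\gamma_t\le\gamma_0$ otherwise. Since $\|x_t\|_Q^2\le l(x_t,u_t)\le\gamma_t$, both $\gamma_t$ and $x_t$ decay exponentially. ∎

Next, we relate feasibility to the model-based margin. We use Petersen's lemma [20]: if $U,V\ne0$ and $\mathcal L+U\Delta V+(U\Delta V)^\top\succ0$ for all $\|\Delta\|\le\delta'$, then $\mathcal L\succ\delta'(\varepsilon UU^\top+\varepsilon^{-1}V^\top V)$ for some $\varepsilon>0$.

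**Proposition 1.** Let Assumption 1 hold, and let the samples with $z_i=0$ span $\ker E$. Suppose that $Z(\alpha)\succeq I$ for some $\alpha\ge0$, and put $\kappa=\|Z(\alpha)\|_{(k)}^{1/2}$. If $\delta(1+2\kappa)<\delta_s$, then (4) is feasible in a neighborhood of the origin.

*Proof.* Put $\delta'=\delta(1+2\kappa)$ and use (5) with $\Theta=\Theta_s$. By Petersen's lemma and strictness, there are a triple $(\gamma,H,L)$ and $\varepsilon,\varepsilon'>0$ such that, for $(q,\eta)\neq0$,
$$\mathcal F(q,\eta)>\delta'(\varepsilon\|q\|^2+\psi^2/\varepsilon),\qquad\psi^2=\|EK\eta\|^2+\varepsilon'\|K\eta\|^2.$$

Let the weights of the samples with $z_i=0$ tend to infinity. This leaves $Z(\alpha)$ unchanged, and $X(\alpha)^{-1}\to E^\top Z(\alpha)^{-1}E$. We may therefore assume $X(\alpha)^{-1}\preceq E^\top E+\varepsilon'I$.

Put $s^2=\sum_i\alpha_i(q^\top w_i-h^\top\xi_i)^2$. Lemma 1 gives $\|h\|_{X(\alpha)}\le s+\delta\kappa\|q\|$, so $|h^\top K\eta|\le(s+\delta\kappa\|q\|)\psi$.

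Use the multipliers $\beta\alpha$ with $\beta=\varepsilon/(\delta\kappa)$, together with $\sigma=\beta\kappa^2$ and $\lambda=\varepsilon/\delta$. Completing squares in $s$ and $b$ gives
$$\begin{aligned}\mathcal Q&\ge\mathcal F-\delta^2(\beta\kappa^2+\lambda)\|q\|^2-(\beta^{-1}+\lambda^{-1})\psi^2-2\delta\kappa\|q\|\psi\\&\ge\mathcal F-\delta'(\varepsilon\|q\|^2+\psi^2/\varepsilon).\end{aligned}$$
This is positive for $(q,\eta)\ne0$. For $q=\eta=0$, we have $\mathcal Q=\beta\|h\|_{X(\alpha)}^2+\lambda\|b\|^2$. Thus (4b) holds. Scaling all variables down gives (4a) for small $x_t$. ∎

**Remark 3.** For $E=I$, uniform weights give $\kappa\le\sqrt k\operatorname{cond}(\Xi)$. On a single trajectory, this condition number can be bounded in advance. Let $\Xi^\circ$ be the response to the same input and initial state with $\Delta_t=0$. Put $\chi=\operatorname{cond}(\Xi^\circ)$ and $a=\sum_{j<T}\|A_s^j\|$. Variation of constants and (3) give $\|\Xi-\Xi^\circ\|\le a\delta\sqrt k\|\Xi\|$. Hence $4a\chi\delta\sqrt k\le1$ implies $\operatorname{cond}(\Xi)\le2\chi$ for every scheduling signal satisfying Assumption 1.

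### B. Necessity of the SDP

We need the following standard Gaussian estimates [21], [22].

- **(G1)** If $f$ is a 1-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{\theta^2/2}$.
- **(G2)** A standard Gaussian matrix $\Gamma$ with $\ell$ rows satisfies $\mathbb E\|\Gamma M\|\le\sqrt\ell\|M\|+\|M\|_F$.
- **(G3)** For $0<\beta<1$, we have $\mathbb P(\chi^2_\ell\le\beta\ell)\le(\beta e^{1-\beta})^{\ell/2}\le e^{-(1-\beta)^2\ell/4}$.

**Theorem 2.** Let Assumption 1 hold and let $\Xi$ have full row rank. Put
$$c=120\sqrt{\log(2T)},\qquad\ell=\max\{k,\lceil4\log(2T)\rceil\}.$$
Every $(c\delta,k+\ell)$-certificate satisfies (4b), with parameters $(\delta,k)$, for suitable multipliers.

*Proof.* We use (5) with $\Theta=\Theta_s$.

*Step 1: the tolerated perturbations lie in an ellipsoid.* Let $M_1,M_2$ be the diagonal blocks of $\mathcal L(\Theta_s)^{-1}$. Put $\mu=1/\|M_1\|$, $S=M_2^{-1}$ and $J=KS^{-1}K^\top/\mu$. Minimizing $\mathcal F$ over one argument gives
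$$\mathcal F(q,\eta)\ge\max\{\mu\|q\|^2,\|\eta\|_S^2\}.\tag{7}$$
We claim that
$$\mathcal L(\Theta_s+eg^\top)\succ0\ \text{ for all unit }e\quad\Longrightarrow\quad g^\top Jg\le1.\tag{8}$$
Let $y_1=\mathcal L(\Theta_s)^{-1/2}(e,0)$ and $y_2=\mathcal L(\Theta_s)^{-1/2}(0,K^\top g)$. The hypothesis for $\pm e$ gives
$$1>\|y_1y_2^\top+y_2y_1^\top\|\ge\|y_1\|\|y_2\|.$$
If $e$ is a top eigenvector of $M_1$, the square of the right side is $g^\top Jg$. This proves (8). Applying (8) to the online perturbations $c\delta\,eb^\top E$ with $\|b\|=1$ gives
$$(c\delta)^2EJE^\top\preceq I.\tag{9}$$

*Step 2: duality.* Let $\omega=\inf\{\|Z(\alpha)\|_{(k)}:\alpha\ge0,\ X(\alpha)\succ J\}$. The corresponding SDP is strictly feasible because $\Xi$ has full row rank. By strong duality, there are $W\succeq0$ and $0\preceq\bar P\preceq I$ with
$$\operatorname{tr}\bar P\le k,\qquad\xi_i^\top W\xi_i\le z_i^\top\bar Pz_i\ \text{ for all }i,\qquad\operatorname{tr}(JW)=\omega.$$

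*Step 3: rounding.* Let $V=\Gamma\bar P^{1/2}$, where $\Gamma$ is standard Gaussian with $\ell$ rows. By (G2) and Markov's inequality, $\|V\|\le4\sqrt\ell$ with probability at least $1/2$. By (G3), each inequality $\|Vz_i\|^2\ge(\ell/4)z_i^\top\bar Pz_i$ fails with probability at most $e^{-0.3\ell}<1/(2T)$. Some $V$ therefore satisfies all these bounds. The projector $P$ onto its row space has rank at most $\ell$, and
$$z_i^\top\bar Pz_i\le64\|Pz_i\|^2\qquad\text{for all }i.$$

Suppose that $(g^\top\xi_i)^2\le z_i^\top\bar Pz_i$ for all $i$, and put $\beta=(c-1)\delta/8$. Add the matrices from Lemma 1(b), with $c_i=-\beta g^\top\xi_i$, to the true scheduling matrices. This shows that $\Theta_s+\beta eg^\top\in\Sigma(c\delta,k+\ell)$ for every unit $e$. By (8), $\beta^2g^\top Jg\le1$.

Now draw $g\sim\mathcal N(0,W)$. By homogeneity, almost surely,
$$\beta^2g^\top Jg\le\max_i\frac{(g^\top\xi_i)^2}{z_i^\top\bar Pz_i},$$
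where $0/0$ is read as $0$. Each ratio is the square of a centered Gaussian with variance at most one. Since $\mathbb Ee^{\chi_1^2/4}=\sqrt2$, Jensen's inequality bounds the expected maximum by $4\log(2T)$. Hence
$$\delta^2\omega\le\frac{256\log(2T)}{(c-1)^2}<\frac1{50}.$$

*Step 4: multipliers.* Choose $\alpha^\circ\ge0$ with $X(\alpha^\circ)\succ J$ and $\delta^2\|Z(\alpha^\circ)\|_{(k)}\le1/50$. Set $\alpha=10\mu\alpha^\circ$, $\sigma=\|Z(\alpha)\|_{(k)}$ and $\lambda=6\mu/(c\delta)^2$. Then $\delta^2\sigma\le\mu/5$.

By Lemma 1, the sum in (5) is at least $\frac12\|h\|^2_{X(\alpha)}-\delta^2\sigma\|q\|^2$. Moreover, $2|y^\top K\eta|\le\frac15\|\eta\|_S^2+5\mu y^\top Jy$ for every $y$. Using this for $y=h$ and $y=E^\top b$, together with (7) and (9), gives
$$\mathcal Q\ge\mu\Big(\frac1{10}-\frac6{c^2}\Big)\|q\|^2+\frac{\|\eta\|_S^2}{10}+5\mu h^\top(X(\alpha^\circ)-J)h+\frac{\mu\|b\|^2}{(c\delta)^2}.$$
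The right side is positive definite. ∎

The triple $(\gamma,H,L)$ is unchanged in Theorem 2. The converse therefore preserves the gain, the cost bound and the constraints (4a).

## V. Achievable Robustness Margin

We now study the limits of the data themselves, regardless of computation. A *design* is a prescribed matrix $\Xi$, so each sample is a one-step experiment at a chosen state and input. A design *recovers the fraction* $r>0$ if the data are informative for every plant $\Theta_s$, every $\delta<r\delta_s$, and every offline scheduling satisfying Assumption 1.

### A. Exact fraction of a design

Call $g\in\mathbb R^d$ *hidden* if there are projectors $P,P'$ of rank at most $k$ with
$$|g^\top\xi_i|\le\|Pz_i\|+\|P'z_i\|\qquad\text{for all }i.\tag{10}$$
Two projectors appear because the true plant and a competing plant may have different scheduling subspaces. Define
$$\rho_k(\Xi)=\sup\{g^\top\zeta:\ g\text{ hidden},\ \|E\zeta\|\le1\}.$$
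For every unit $b$, the vector $2E^\top b$ is hidden, so $\rho_k(\Xi)\in[2,\infty]$.

**Theorem 3.** A design recovers the fraction $r$ if and only if
$$r\le\frac1{1+\rho_k(\Xi)}.$$
For every larger $r$, there are a plant, a bound $\delta<r\delta_s$ and admissible data with the following property. Some consistent plant has an uncontrollable eigenvalue $1$ under a constant admissible online scheduling matrix.

*Proof.* Write $\rho=\rho_k(\Xi)$.

*Sufficiency.* Let $\Theta\in\Sigma(\delta,k)$. By Lemma 1(a), applied to $\Theta$ and $\Theta_s$, the vector $(\Theta-\Theta_s)^\top q/\delta$ is hidden for every unit $q$. Hence $\|(\Theta-\Theta_s)\zeta\|\le\rho\delta\|E\zeta\|$ for all $\zeta$. This means that $\Theta=\Theta_s+\Delta'E$ with $\|\Delta'\|\le\rho\delta$. Since $(1+\rho)\delta<\delta_s$, a model-based triple is a certificate.

*Necessity.* Choose $\rho'$ with $\max\{0,1/r-1\}<\rho'<\rho$. There are a hidden $g$ and a vector $\zeta$ with $g^\top\zeta>\rho'\|E\zeta\|$. After perturbing and scaling $\zeta$, we have $E\zeta\ne0$ and $\zeta=(e,\zeta_u)$ with $\|e\|=1$. Put
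$$b=\frac{E\zeta}{\|E\zeta\|},\qquad f=g+E^\top b,\qquad\Theta_s=[ee^\top\ \ 0]-\delta ef^\top.$$
Then $f^\top\zeta>(1+\rho')\|E\zeta\|$.

To bound the margin of this plant, apply $u=\zeta_ue^\top x$ and write $x=ye+x_\perp$ with $x_\perp\perp e$. Then $\xi=y\zeta+(x_\perp,0)$. With a disturbance $w$, the closed loop is
$$y^+=(1-\delta f^\top\zeta)y-\delta f^\top(x_\perp,0)+e^\top w,\qquad x_\perp^+=w_\perp.$$
For small $\delta$, it is stable, and its gain from $w$ to $z$ is at most
$$\frac{(1+\delta\|f\|)\|E\zeta\|}{\delta f^\top\zeta}+\|E\|<\frac1{(1+\rho')\delta}.$$
Thus $\delta_s>(1+\rho')\delta>\delta/r$.

By (10), we can write $\delta g^\top\xi_i=c_i-c_i'$ with $|c_i|\le\delta\|Pz_i\|$ and $|c_i'|\le\delta\|P'z_i\|$. For $\Theta'=\Theta_s+\delta eg^\top$, we have
$$\Theta_s\xi_i+c_ie=\Theta'\xi_i+c_i'e.$$
By Lemma 1(b), both plants generate these data under Assumption 1. The online matrix $\Delta=\delta eb^\top$ gives $\Theta'+\Delta E=[ee^\top\ 0]$. For this system, $e^\top x_t$ is constant under every input. ∎

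### B. Optimal data length

Let $r_k^\star(T)$ be the supremum of $1/(1+\rho_k(\Xi))$ over designs of length $T$. It depends on $k$ only through $\min\{k,n_z\}$, so the setting of [1] corresponds to $k=n_z$. For $k\le n_z$, put
$$T'=T-(d-n_z),\qquad j=\max\{0,2k-n_z\},\qquad\Lambda(t)=(1+t)^{k-j}(1+2t)^{j/2}.$$

**Theorem 4.** Let $1\le k\le n_z$.

1. We have $r_k^\star(T)=0$ for $T<d$, and $r_k^\star(d)=1/(1+2\sqrt k)$. The SDP (4) attains this value.
2. For all $T\ge d$, we have $r_k^\star(T)\le1/3$ and
$$r_k^\star(T)\asymp\min\Big\{1,\sqrt{\frac{1+\log(T'/n_z)}{k}}\Big\}.$$
3. Fix $r\in(0,1/3)$. The shortest design that recovers $r$ has
$$T'=n_z\,\Lambda(\tau)\,e^{o(k)},\qquad\tau=\frac{2r^2}{(1+r)(1-3r)},$$
as $k\to\infty$, uniformly in $n_z\ge k$.

For instance, one quarter of the margin takes $T'=n_z\,1.4^{k+o(k)}$ samples when $2k\le n_z$. In the setting of [1], it takes $1.8^{n_z/2+o(n_z)}$ samples. In that case, the design problem is the classical problem of covering a sphere by caps [23].

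The proof uses two further published results.

- **(G4)** For a centered Gaussian vector, the probability of an intersection of symmetric slabs is at least the product of their probabilities [24].
- **(G5)** Consider the sets $\{z:f(\vartheta,z)>0\}$, where $f$ is a polynomial of degree at most two in a parameter $\vartheta\in\mathbb R^p$. They have VC dimension $O(p)$ [25]. By [26], there is a universal $C_0$ such that the following holds for $0<\pi_0\le1/2$. Given $T'\ge C_0p\,\pi_0^{-1}\log(1/\pi_0)$ independent samples, with probability at least $3/4$, every such set of probability at least $\pi_0$ contains at least $\pi_0T'/2$ samples.

We also use a consequence of Jensen's inequality. Let $z$ be standard Gaussian in $\mathbb R^N$, and let $\varphi\ge0$ be homogeneous of degree two. Since $\|z\|$ and $z/\|z\|$ are independent,
$$\mathbb Ee^{-N\varphi(z/\|z\|)}\le\mathbb Ee^{-\varphi(z)}.\tag{11}$$

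The first of two lemmas is a version of Gluskin's argument [18].

**Lemma 2.** Let $0<\varepsilon\le1/4$, let $z_i\in\mathbb R^N$ satisfy $\|z_i\|\le1$, and let $s_i\ge0$ satisfy $\sum_ie^{-s_i^2/2}\le\varepsilon^2N/16$. Then some $g$ satisfies $\|g\|^2\ge(1-2\varepsilon)N$ and $|g^\top z_i|\le s_i$ for all $i$.

*Proof.* Fewer than $\varepsilon^2N/8$ indices have $s_i<1$. Let $g$ be standard Gaussian on the orthogonal complement of the corresponding $z_i$. This space has dimension $N'\ge(1-\varepsilon^2/8)N$. By (G4), all constraints hold with probability at least
$$\prod_{s_i\ge1}(1-e^{-s_i^2/2})\ge\exp\Big(-2\sum_ie^{-s_i^2/2}\Big)\ge e^{-\varepsilon^2N/8}.$$
By (G3), the event $\|g\|^2\le(1-\varepsilon)N'$ has smaller probability. ∎

**Lemma 3.** Let $z_1,\dots,z_{T'}\in\mathbb R^N$ and $k\le N\le T'$. There are a projector $P$ of rank $k$ and a vector $b$ with $|b^\top z_i|\le\|Pz_i\|$ for all $i$ and
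$$\|b\|^2\ge\max\Big\{1,\frac k{8\log(256T'/N)}\Big\}.$$

*Proof.* A unit vector in the range of $P$ gives the bound $1$. We may thus assume $t=4\log(256T'/N)/k<1/2$. Discard zero vectors and normalize the others. For a uniformly random $P$, put $s_i^2=tN\|Pz_i\|^2$. By (11),
$$\mathbb Ee^{-s_i^2/2}\le(1+t)^{-k/2}\le e^{-tk/4}=\frac N{256T'}.$$
Hence Lemma 2 applies with $\varepsilon=1/4$ for some $P$. Take $b=g/\sqrt{tN}$. ∎

*Proof of Theorem 4.* Write $N=n_z$.

*Reduction.* Suppose that the samples with $z_i=0$ do not span $\ker E$. Choose $g$ orthogonal to these samples but not to $\ker E$. Choose a rank-one $P$ with $Pz_i\ne0$ whenever $z_i\ne0$. A small multiple of $g$ is then hidden, so $\rho_k(\Xi)=\infty$.

A useful design therefore spends $d-N$ samples on a basis of $\ker E$. Its hidden vectors have the form $E^\top b$. It remains to choose $z_1,\dots,z_{T'}\in\mathbb R^N$ so as to minimize
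$$\rho=\sup\{\|b\|:\ |b^\top z_i|\le\|Pz_i\|+\|P'z_i\|\text{ for all }i\},\tag{12}$$
where the supremum also runs over projectors $P,P'$ of rank at most $k$.

*Part 1.* If the $z_i$ do not span $\mathbb R^N$, then $\rho=\infty$. For an orthonormal basis, $\rho\le2\sqrt k$, because $\sum_i\|Pz_i\|^2\le k$. Proposition 1 applies to this design with $\kappa=\sqrt k$.

For an arbitrary basis, let $P$ project onto the orthogonal complement of $z_{k+1},\dots,z_N$. In orthonormal coordinates of its range, let $U$ have the columns $Pz_i/\|Pz_i\|$, $i\le k$. For a random sign vector $s$, the vector $b=2U^{-\top}s$ is admissible in (12) with $P'=P$. Since $\operatorname{tr}(U^\top U)=k$,
$$\mathbb E\|b\|^2=4\operatorname{tr}\big((U^\top U)^{-1}\big)\ge4k.$$

*Part 2.* The bound $1/3$ follows from $\rho\ge2$. Put $\beta=\log(T'/N)$. We must show that the best $\rho$ has order $1+\sqrt{k/(1+\beta)}$. Lemma 3 gives the lower bound. For bounded $\beta$, Part 1 gives the upper bound.

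Let $\beta$ exceed a large universal constant, and draw the $z_i$ as independent standard Gaussians. For unit $v$, the set $\{z:(v^\top z)^2>\beta/2\}$ has probability at least $e^{-\beta/2}$. By (G5), with probability at least $3/4$, every such set contains at least $N$ samples.

For an index set $\mathcal I$ of size $N$, let
$$f_{\mathcal I}=\max_{\operatorname{rank}P\le k}\Big(\sum_{i\in\mathcal I}\|Pz_i\|^2\Big)^{1/2}.$$
This function is 1-Lipschitz, and its mean is at most $2\sqrt{kN}$ by (G2). There are at most $e^{N(1+\beta)}$ index sets. By (G1), with probability at least $1/2$, all of them satisfy $f_{\mathcal I}\le2\sqrt{kN}+2\sqrt{N(1+\beta)}$.

Fix a design with both properties. For an admissible $b\neq0$, choose $N$ samples from the set associated with $v=b/\|b\|$. Then
$$\|b\|\sqrt{N\beta/2}\le2f_{\mathcal I}\le4\sqrt{kN}+4\sqrt{N(1+\beta)},$$
which is the required bound.

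*Part 3, sufficiency.* Put $\rho_0=1/r-1$, so that $\tau=2/(\rho_0^2-4)$. A design has $\rho\le\rho_0$ if it meets every set
$$\mathcal A=\{z:\rho_0^2(v^\top z)^2>2\|Pz\|^2+2\|P'z\|^2\},\qquad\|v\|=1.$$
These sets belong to a family as in (G5) with $p=(2k+1)N$.

Choose projectors $P_1,P_2$ onto subspaces of $v^\perp$ of dimension $k_1=\min\{k,N-1\}$, such that $P\preceq vv^\top+P_1$ and $P'\preceq vv^\top+P_2$. With $M=P_1+P_2$, the set $\mathcal A$ contains $\{z:(v^\top z)^2>\tau z^\top Mz\}$.

Let the two subspaces intersect in dimension $j_1$. On the intersection, $M=2I$. On its orthogonal complement, $M$ has trace $2(k_1-j_1)$ and rank at most $2(k_1-j_1)$. The arithmetic-geometric mean inequality gives, for $t>0$,
$$\det(I+tM)\le(1+2t)^{j_1}(1+t)^{2(k_1-j_1)}\le\Lambda(t)^2.$$
The last step uses $j_1\ge j$ if $k<N$, and $j_1=k_1=N-1$ if $k=N$.

For each $\varepsilon>0$, there is $c_\varepsilon\in(0,1/2]$ with $\mathbb P(\chi_1^2>s)\ge c_\varepsilon e^{-(1+\varepsilon)s/2}$ for all $s\ge0$. For Gaussian $z$, the variables $v^\top z$ and $z^\top Mz$ are independent. Hence
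$$\mathbb P(\mathcal A)\ge c_\varepsilon\det(I+(1+\varepsilon)\tau M)^{-1/2}\ge\frac{c_\varepsilon}{\Lambda((1+\varepsilon)\tau)}.$$
By (G5), some design of length $N\Lambda((1+\varepsilon)\tau)e^{o(k)}$ meets all sets $\mathcal A$.

*Part 3, necessity.* Take a unit vector $v$ and an orthonormal basis of $v^\perp$. In this basis, choose two coordinate subspaces of dimension $k-1$ with the smallest possible overlap, $\max\{j-1,0\}$. Let $a(z)$ and $a'(z)$ be the norms of the projections of $z$ onto them. Suppose that
$$(v^\top z_i)^2\le\frac t2\big(a(z_i)+a'(z_i)\big)^2\qquad\text{for all }i.\tag{13}$$
Adding $v$ to both subspaces gives projectors of rank $k$ with
$$\|Pz_i\|+\|P'z_i\|\ge\sqrt{4(v^\top z_i)^2+(a(z_i)+a'(z_i))^2}\ge\sqrt{4+2/t}\;|v^\top z_i|.$$
Thus (13) with $t<\tau$ implies $\rho>\rho_0$.

For standard Gaussian $z$ and any $t>0$, we claim that
$$\mathbb Ee^{-t(a+a')^2/4}\le\frac{(1+t)^{3/2}}{\Lambda(t)}.\tag{14}$$
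Write $a^2+a'^2=z^\top Mz$. Counting eigenvalues gives $\det(I+tM)^{1/2}\ge\Lambda(t)/(1+t)$. Since $(a+a')^2=2z^\top Mz-(a-a')^2$, the left side of (14) equals
$$\det(I+tM)^{-1/2}\,\tilde{\mathbb E}e^{t(a-a')^2/4},$$
where $\tilde{\mathbb E}$ refers to $\mathcal N(0,(I+tM)^{-1})$.

Let $y$ be the difference of the two norms after the shared coordinates are removed. Then $|a-a'|\le|y|$. Under the new measure, $y$ has mean zero, and the remaining coordinates have variance $1/(1+t)$. By (G1), $\tilde{\mathbb E}e^{\theta y}\le e^{\theta^2/(1+t)}$. Averaging over $\theta\sim\mathcal N(0,t/2)$ gives $\tilde{\mathbb E}e^{ty^2/4}\le\sqrt{1+t}$. This proves (14).

Now fix a design with $\rho\le\rho_0$. We may assume $\|z_i\|=1$. Let $0<\varepsilon\le1/4$ and $t=(1-\varepsilon)\tau$.

If $N\le2k/\varepsilon$, rotate $v$ and the subspaces together uniformly at random. Condition (13) is homogeneous, and $\mathbb P(\chi_1^2>s)\le e^{-s/2}$. Each sample therefore violates (13) with probability at most the right side of (14). Some sample must violate it, so
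$$T'\ge\Lambda(t)(1+t)^{-3/2}=N\Lambda(t)e^{-o(k)}.$$

If $N>2k/\varepsilon$, rotate the two subspaces together at random and leave $v$ free. Their common orthogonal complement has dimension at least $(1-\varepsilon)N$. Put $t'=(1-3\varepsilon)t$ and $s_i^2=t'N(a(z_i)+a'(z_i))^2/2$. By (11) and (14), some rotation satisfies
$$\sum_ie^{-s_i^2/2}\le T'(1+t')^{3/2}/\Lambda(t').$$
Suppose that the right side is at most $\varepsilon^2(1-\varepsilon)N/16$. Lemma 2, applied in the complement, then gives $g$ with $\|g\|^2\ge(1-3\varepsilon)N$ and $|g^\top z_i|\le s_i$. The vector $v=g/\|g\|$ satisfies (13), a contradiction. Hence $T'\ge N\Lambda(t')e^{-o(k)}$.

Finally, $k^{-1}\log\Lambda(t)$ is 1-Lipschitz in $t\ge0$. Letting $\varepsilon\to0$ matches the upper and lower exponents, uniformly in $N$. ∎

## VI. Example

Consider $n$ integrators, so that $m=n$ and $A_s=B_s=I$, and let $E=I$. The feedback $u=-x$ has gain $\sqrt2$ from $w$ to $z$, so $\delta_s\ge1/\sqrt2$ in every dimension. Suppose that the scheduling matrix happens to vanish during the experiment.

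**Proposition 2.** The following holds for any $T\ge n$ samples, including adaptively chosen ones.

1. If $k\le n$ and $\delta^2\ge8\log(256T/n)/k$, then $\Sigma(\delta,k)$ contains an unstabilizable plant.
2. If $\delta^2\ge1/\min\{k,n\}$, then (4b) is infeasible.

*Proof.* For unit $v$, the plant $\Theta_v=[I\ \ I-vv^\top]$ is unstabilizable. Its residuals are $w_i=vv^\top u_i$.

For Part 1, apply Lemma 3 to the inputs and put $v=b/\|b\|$. Then $|v^\top u_i|\le\delta\|Pu_i\|$, so $\Theta_v\in\Sigma(\delta,k)$ by Lemma 1(b).

For Part 2, suppose that (4b) is feasible. Let $v$ be a unit eigenvector for the smallest eigenvalue of $\sum_i\alpha_iu_iu_i^\top$. This eigenvalue is at most $\sigma/\min\{k,n\}$, so $\Theta_v$ satisfies (6). The first step in the proof of Theorem 1 uses only (6) and gives $\mathcal L(\Theta_v)\succ0$. This is impossible. ∎

Proposition 2 has three consequences. First, for these dimensions and this $E$, adaptive experiments cannot improve the order in Part 2 of Theorem 4.

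Second, the SDP of [1] is infeasible for $\delta\ge1/\sqrt n$, however many samples are collected. In contrast, take the single trajectory that passes through $(0,e_i)$, $(e_i,0)$, $(e_i,-e_i)$ for each standard basis vector $e_i$. It has length $3n$. By Proposition 1, it makes (4) feasible near the origin for all $\delta<1/(\sqrt2(1+2\sqrt k))$. For fixed $k$, the ratio of the tolerated bounds grows at least in proportion to $\sqrt n$.

Third, let $k\ge nn_z$. By Theorem 4, some design with $T=e^{O(n)}$ gives informative data for the bound $1/6$. On these data, (4b) is infeasible for the bound $1/\sqrt n$. The factor $c$ in Theorem 2 must therefore be at least of order $\sqrt{\log T}$.

## VII. Conclusion

For prescribed experiments without additive noise, we determined the exact worst-case loss of quadratic stabilizability margin caused by an unmeasured scheduling signal. The loss is a factor $1+2\sqrt k$ for the best shortest experiment with $k\le n_z$. Reducing it to a constant above $3$ takes a data length exponential in $k$, and no design does better than $3$. Replacing a trace by a Ky Fan norm gives an MPC scheme that attains the first value and has an approximate converse on every full-rank data set.

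The longer optimal designs are obtained nonconstructively, and we do not give an efficient synthesis method that attains their margins. The exact constants for adaptive experiments and for single trajectories remain open.
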